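# Sharp Symmetry Bounds for Regularizers Compatible with Exact Instance Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Color refinement compresses convex empirical risk minimization without loss, provided that the regularizer tolerates whichever coloring the data produce. Symmetric regularizers such as the elastic net tolerate every coloring. We ask how far the converse holds. A convex regularizer in $n$ variables that tolerates every coloring need not be symmetric, and we determine how much its value on the unit cube can change under a permutation. For $\ell_1$-Lipschitz regularizers, we find the exact maximum for every $n$, which is asymptotic to $\sqrt{2n/\pi}$. For regularizers with bounded derivatives of orders $2,\dots,r$, the answer is $\Theta_r(n^{1/r})$ for every $r\ge2$. With no regularity assumption, the proximal operator is permutation equivariant up to a Euclidean error of order $n^{1/4}$, and this order is also sharp.

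## 1 Introduction

Regularized empirical risk minimization (ERM) combines a loss that depends on the data with a penalty that is chosen in advance. Zhu & Chen (2026) showed that many such problems can be compressed exactly by color refinement, extending earlier reductions for linear programs (Grohe et al., 2014) and convex quadratic programs (Mladenov et al., 2017). Their central object is a *reduction coloring*, a partition of the variables over whose classes one may average without increasing the objective.

Two of their observations motivate this paper. First, the orbits of the symmetry group always form a reduction coloring, but reduction colorings can also exist without symmetry. Second, the elastic net can be added to any of their models, since it does not increase under averaging over *any* coloring. It is natural to ask which other regularizers have this property. **If every coloring is a reduction coloring, how much symmetry must be present?**

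Parts of this question have been studied in other fields. Cherny & Grigoriev (2007) proved that, on an atomless probability space, a convex risk measure that does not increase under conditional expectations is law invariant. In finite dimension, Czartowski et al. (2023) showed that pairwise averaging can exchange two constant blocks of length $N$ with relative error asymptotic to $(\pi N)^{-1/2}$, and they extended this to a fixed number of constant blocks. Fritz & Rivera (2025) proved that the two-block protocol is optimal. For polynomials, our condition defines the quasi-invariants of Chalykh & Veselov (1990), which are symmetric in low degree (Felder & Veselov, 2003).

However, these results do not give the worst case over arbitrary coefficient vectors, whose entries may all be distinct. Nor do they describe the range between Lipschitz functions and polynomials.

We settle both points. We prove that two constant blocks are exactly the worst case for Lipschitz regularizers, in every dimension. Our main result is that $r$ bounded derivatives reduce the worst-case asymmetry to order $n^{1/r}$, and no further. The upper bound uses quasi-invariants locally. The lower bound requires a multiscale construction.

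Section 2 fixes notation and states the results we cite. Section 3 characterizes the compatible regularizers and presents the bounds. Section 4 derives consequences for estimators, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

Throughout, $n\ge2$ is the number of coefficients and $[n]=\{1,\dots,n\}$. Permutations are identified with their matrices, and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of multilinear forms, such as the $s$-th derivative $D^sF(x)$.

### 2.1 Reduction Colorings

A coloring $\mathcal Q$ is a partition of $[n]$. Let $\Delta_{\mathcal Q}$ be the space of vectors that are constant on each color. Let $E_{\mathcal Q}$ be the orthogonal projection onto $\Delta_{\mathcal Q}$, which averages within colors.

For a differentiable convex $F:\mathbb R^n\to\mathbb R$, the coloring $\mathcal Q$ is a *reduction coloring* if $\nabla F(\Delta_{\mathcal Q})\subseteq\Delta_{\mathcal Q}$. A point $z$ minimizes $F$ on $z+\Delta_{\mathcal Q}^\perp$ exactly when $\nabla F(z)\in\Delta_{\mathcal Q}$. The definition is therefore equivalent to

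$$F(E_{\mathcal Q}x)\le F(x)\quad\text{for all }x.\tag{1}$$

Every coloring is a reduction coloring exactly when $F$ satisfies the *tie condition*

$$\partial_iF(x)=\partial_jF(x)\quad\text{whenever }x_i=x_j.\tag{2}$$

For the least squares loss $\|Xw+b\mathbf 1-y\|^2$, let $\mathcal P$ group the rows of $X$ by their sums over the colors of $\mathcal Q$. Call $\mathcal Q$ *admissible* if $X^\top y\in\Delta_{\mathcal Q}$ and every block of $X$ determined by $(\mathcal P,\mathcal Q)$ has constant row sums and constant column sums. Admissible colorings are reduction colorings of the loss in $w$, for each $b$ (Zhu & Chen, 2026, Theorem 4.1).

### 2.2 Odd–Even Transposition Sort

For $t\ge1$, let $\mathcal Q_t$ consist of the pairs $\{i,i+1\}\subseteq[n]$ with $i\equiv t\pmod 2$, together with the remaining singletons. Comparing and exchanging along $\mathcal Q_1,\dots,\mathcal Q_n$ sorts every input (Knuth, 1998, Section 5.3.4). This gives the following factorization.

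**Proposition 2.1.** *Every permutation of $[n]$ is a product $\sigma_1\cdots\sigma_n$, where $\sigma_t$ preserves each color of $\mathcal Q_t$.*

### 2.3 Quasi-Invariant Polynomials

A polynomial satisfies (2) exactly when exchanging $x_i$ and $x_j$ changes it by a multiple of $(x_i-x_j)^3$, for all $i\ne j$. Such polynomials are the *1-quasi-invariants* of the symmetric group.

**Proposition 2.2** (Felder & Veselov, 2003; see also Bandlow & Musiker, 2008, Section 1). *The lowest degree of a nonsymmetric polynomial in $d\ge2$ variables that satisfies (2) is $d+1$.*

## 3 Symmetry from Reducibility

### 3.1 Fully Reducible Regularizers

Condition (1) makes sense without differentiability, so we take it as the definition.

**Definition 3.1.** A convex function $R:\mathbb R^n\to\mathbb R$ is *fully reducible* if $R(E_{\mathcal Q}x)\le R(x)$ for all $\mathcal Q$ and $x$. Its *asymmetry* is

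$$\operatorname{asym}(R)=\max_{\pi}\ \max_{x\in[0,1]^n}|R(\pi x)-R(x)|.$$

These are precisely the regularizers that can be combined with color refinement on every dataset. Write $\operatorname{prox}_R(z)$ for the minimizer of $R(w)+\frac12\|w-z\|^2$.

**Proposition 3.2.** *For a convex $R:\mathbb R^n\to\mathbb R$, the following are equivalent.*

- *(a) $R$ is fully reducible.*
- *(b) For all data $(X,y)$ and every admissible $\mathcal Q$, if $\|Xw+b\mathbf 1-y\|^2+R(w)$ has a minimizer, then it has one with $w\in\Delta_{\mathcal Q}$.*
- *(c) $\operatorname{prox}_{tR}(\Delta_{\mathcal Q})\subseteq\Delta_{\mathcal Q}$ for all $t>0$ and all $\mathcal Q$.*

The proof is in Appendix A. The example $R(x)=\max(x_1-x_2,0)$ on $\mathbb R^2$ shows that full reducibility does not imply symmetry.

### 3.2 Lipschitz Regularizers

Let $S_t$ be a sum of $t$ independent uniform signs. With $m=\lfloor n/2\rfloor$, put

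$$\kappa_n=\mathbb E|S_{2m}|=\frac{2m}{4^m}\binom{2m}{m}.$$

Then $\kappa_n\le\sqrt{2n/\pi}$, and the ratio of the two sides tends to $1$.

**Theorem 3.3.** *If $R$ is fully reducible and $|R(x)-R(y)|\le\|x-y\|_1$ on $[0,1]^n$, then*

$$\operatorname{asym}(R)\le\kappa_n.$$

*For every $n$, a piecewise linear regularizer attains equality.*

Without full reducibility, the asymmetry can be of order $n$. The proof has three steps.

1. Averaging two coordinates of adjacent rank creates a tie, after which their ranks can be exchanged at no cost. By Proposition 2.1, $n$ rounds of averaging realize any reordering.
2. Meanwhile, the sorted values follow a discrete heat equation and move by at most $\mathbb E|S_n|$ in $\ell_1$.
3. For odd $n$, a comparison argument reduces the problem to reversing the order. Reversal fixes the median, which saves one round.

Appendix B gives the details. The equality case is in substance the optimality result of Fritz & Rivera (2025). We verify it directly with a closed-form regularizer.

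**Remark 3.4.** Regard $x$ as a random variable on $n$ equally likely outcomes. After rescaling, Theorem 3.3 says that a fully reducible functional that is $1$-Lipschitz in $L^1$ is law invariant up to $\operatorname{osc}(x)\kappa_n/n$. This is a sharp finite version of the theorem of Cherny & Grigoriev (2007) for such functionals.

### 3.3 Smooth Regularizers

For $r\ge2$, let $\mathcal A_r(n)$ be the supremum of $\operatorname{asym}(R)$ over fully reducible $R\in C^r(\mathbb R^n)$ satisfying

$$\|D^sR(x)\|\le1\qquad\text{for all }x\text{ and all }2\le s\le r.$$

The ridge penalty $\frac12\|x\|^2$ belongs to this class and varies by $n/2$ on the cube.

**Theorem 3.5.** *For every $r\ge2$, there are constants $c_r,C_r>0$ such that*

$$c_r\,n^{1/r}\le\mathcal A_r(n)\le C_r\,n^{1/r}\qquad\text{for all }n\ge2.$$

The proof runs as follows.

1. Running $k^2$ rounds of averaging changes $R$ by $O(k)$ and makes all gaps between consecutive values at most $1/k$.
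2. Near a tie of $r$ coordinates, Proposition 2.2 makes the Taylor polynomial of degree $r-1$ symmetric in those coordinates. An arbitrary reordering then costs $O_r(nk^{1-r})$. The two errors balance at $k=n^{1/r}$.
3. For the lower bound, count how many coordinates from a fixed set lie above a threshold. This count is locally constant while no coordinate is near the threshold. We combine $k$ such counts, using symmetric weights that move away from occupied thresholds. A stopping rule on a binary tree, in the spirit of the Calderón–Zygmund decomposition, keeps the derivatives bounded.

The upper bound is proved in Appendix C and the lower bound in Appendix D.

## 4 Applications in Machine Learning

Asymmetric penalties are typically used to express prior knowledge about particular features. Our bounds limit the effect of such knowledge when the penalty must be compatible with every compression.

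### 4.1 Strongly Convex ERM

Let $\bar R$ be the average of $R\circ\pi$ over all permutations. It is convex and symmetric.

**Corollary 4.1.** *Let $F$ be a continuous, $\lambda$-strongly convex loss. Let $w$ and $\bar w$ minimize $F+R$ and $F+\bar R$ on $[0,1]^n$. Then*

$$\frac1n\|w-\bar w\|^2\le\frac{2\operatorname{asym}(R)}{\lambda n}.$$

*The right side is $O(\lambda^{-1}n^{-1/2})$ in the setting of Theorem 3.3 and $O_r(\lambda^{-1}n^{1/r-1})$ in that of Theorem 3.5.*

### 4.2 Proximal Operators

For denoising, no normalization of the penalty is needed.

**Theorem 4.2.** *For every fully reducible $R$, every permutation $\pi$, and every $z\in\mathbb R^n$,*

$$\|\operatorname{prox}_R(\pi z)-\pi\operatorname{prox}_R(z)\|\le\sqrt5\,n^{1/4}\operatorname{osc}(z).$$

*There is an absolute constant $c>0$ such that, for every $n\ge2$, the left side is at least $cn^{1/4}$ for some smooth fully reducible $R$, some $\pi$, and some $z\in[0,1]^n$.*

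Both results are proved in Appendix E.

## 5 Conclusion

A single reduction coloring can exist with no symmetry behind it. Tolerating all colorings forces approximate symmetry, and we have determined how much: the worst-case asymmetry is exactly $\kappa_n$ for Lipschitz regularizers and has order $n^{1/r}$ under $r$ derivatives.

Our results concern regularizers that are chosen before the coloring is known. A penalty designed for one known coloring is far less constrained. We also have not determined the optimal constants in Theorems 3.5 and 4.2.

## A Proof of the Characterization

*Proof of Proposition 3.2.* Assume (a). Replacing $w$ by $E_{\mathcal Q}w$ increases neither the loss nor the penalty, so (b) holds.

Assume (b), and let $z\in\Delta_{\mathcal Q}$. Take

$$X=\frac1{2\sqrt t}\begin{bmatrix}I\\-I\end{bmatrix},\qquad y=Xz.$$

The row colors are the upper and lower copies of the colors of $\mathcal Q$. Every block is zero or a multiple of an identity matrix, and $X^\top y=z/(2t)$. Hence $\mathcal Q$ is admissible. The loss is $\|w-z\|^2/(2t)+2nb^2$, so the unique minimizer has $w=\operatorname{prox}_{tR}(z)$. This gives (c).

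Assume (c). Put $z=E_{\mathcal Q}x$ and $p=\operatorname{prox}_{tR}(z)$. The vector $(z-p)/t$ is a subgradient of $R$ at $p$ and lies in $\Delta_{\mathcal Q}$. Therefore

$$R(x)\ge R(p)+\tfrac1t\langle z-p,x-p\rangle=R(p)+\tfrac1t\|z-p\|^2\ge R(p).$$

As $t\to0$, we have $p\to z$, and (a) follows by continuity. ∎

## B Proof of the Exact Lipschitz Bound

### B.1 Evolution of the Sorted Values

Put $B_0=I$ and $B_t=E_{\mathcal Q_t}\cdots E_{\mathcal Q_1}$. These maps preserve the set of nonincreasing vectors in $[0,1]^n$.

**Lemma B.1.** *Let $u\in[0,1]^n$ be nonincreasing, and let $1\le t\le n$. Then:*

1. *$\|B_tu-u\|_1\le\mathbb E|S_t|\le\sqrt t$.*
2. *Consecutive entries of $B_tu$ differ by at most $1/\sqrt t$.*
3. *$\sum_{s=1}^t\|B_su-B_{s-1}u\|^2\le\sqrt t$.*

*Proof.* We have $u=u_n\mathbf 1+\sum_{j<n}(u_j-u_{j+1})\mathbf 1_{[j]}$. The coefficients in the sum are nonnegative and total at most $1$. So it suffices to prove the first two claims for $u=\mathbf 1_{[j]}$ with $1\le j<n$.

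First run the process on $\mathbb Z$, averaging all pairs $\{i,i+1\}$ with $i\equiv s\pmod2$ in round $s$. After $t$ rounds, the step function $H_p(i)=1\{i\le p\}$ becomes

$$i\longmapsto\mathbb P(S_{t'}\ge i-p),\tag{3}$$

where $t'=t$ for odd $p$ and $t'=t-1$ for even $p$. Indeed, the first round does nothing when $p$ is even. The formula then follows by induction, because for $i\equiv s\pmod 2$,

$$\tfrac12\big[\mathbb P(S_s\ge i)+\mathbb P(S_s\ge i+1)\big]=\mathbb P(S_{s+1}\ge i)=\mathbb P(S_{s+1}\ge i+1).$$

Summing the two tails shows that the $\ell_1$ distance from (3) to $H_p$ is $\mathbb E|S_{t'}|\le\mathbb E|S_t|$.

Now extend $\mathbf 1_{[j]}$ to $\mathbb Z$ as the locally finite sum

$$\sum_{l\in\mathbb Z}(H_{j+2nl}-H_{-j+2nl}).$$

This function is $2n$-periodic and invariant under $i\mapsto1-i$, and every round preserves both properties. Averaging $\{0,1\}$ or $\{n,n+1\}$ therefore has no effect, and the restriction to $[n]$ evolves by $B_t$. One period contains two steps and two copies of $[n]$. The triangle inequality gives $2\|B_tu-u\|_1\le2\,\mathbb E|S_t|$, which proves the first claim.

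For $1\le i<n$, the terms $-H_{-j+2nl}$ contribute nonpositively to $(B_tu)_i-(B_tu)_{i+1}$. The term $H_{j+2nl}$ contributes $\mathbb P(S_{t'}=i-j-2nl)$, which vanishes for $l\ne0$ because $t\le n$. The standard bound $\max_q\mathbb P(S_{t'}=q)\le(t'+1)^{-1/2}$ proves the second claim.

Finally, let $u$ be general. Each round is an orthogonal projection that preserves the sum of the entries. Hence the sum in the third claim equals

$$\|u\|^2-\|B_tu\|^2=\langle u-B_tu,\ u+B_tu-\mathbf 1\rangle\le\|u-B_tu\|_1\le\sqrt t.\qquad∎$$

**Lemma B.2.** *For all permutations $\rho,\rho'$ and all $u$, the vector $\rho'B_nu$ can be obtained from $\rho u$ by finitely many averagings of pairs of coordinates.*

*Proof.* Write $\rho^{-1}\rho'=\sigma_1\cdots\sigma_n$ as in Proposition 2.1, and put $\rho_t=\rho\sigma_1\cdots\sigma_t$. Since $\sigma_t$ fixes $B_tu$,

$$\rho_tB_tu=(\rho_{t-1}E_{\mathcal Q_t}\rho_{t-1}^{-1})\,\rho_{t-1}B_{t-1}u.$$

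The operator in parentheses averages disjoint pairs. ∎

### B.2 The Upper Bound

Write $x=\rho u$ with $u\in[0,1]^n$ nonincreasing. Since $x$ and $\pi$ are arbitrary, it suffices to show $R(x)\ge R(\pi x)-\kappa_n$. For even $n$, the two lemmas give

$$R(x)\ge R(\pi\rho B_nu)\ge R(\pi x)-\mathbb E|S_n|,$$

as required. For odd $n$, we need the following comparison.

**Lemma B.3.** *Let $R$ be fully reducible, let $u$ be nonincreasing, and let $v$ be obtained from $u$ by pair averagings. Let $b$ be the nondecreasing rearrangement of $a\in[-1,1]^n$. For every rearrangement $x$ of $u$, there is a vector $z$ with $R(z)\le R(x)$ and $\langle a,z\rangle\ge\langle b,v\rangle$.*

*Proof.* Perform each averaging along a straight segment. Subdivide the resulting path at points $u=v^0,\dots,v^K=v$ so that a single permutation sorts all points of each piece. Let $u^k$ be the nonincreasing rearrangement of $v^k$. We obtain permutations $\omega_0=I,\omega_1,\dots,\omega_K$ with

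$$v^{k-1}=\omega_ku^{k-1},\qquad v^k=\omega_ku^k.$$

The vector $u^k$ lies on the segment from $u^{k-1}$ to one of its pair averages. Convexity and full reducibility therefore give

$$R(\rho u^k)\le R(\rho u^{k-1})\quad\text{for every permutation }\rho.\tag{4}$$

At step $k$, call a maximal interval of indices on which $u^{k-1}$ is constant a *block*. Put $b^k=\omega_k^{-1}b$. Since $\omega_ku^{k-1}=\omega_{k-1}u^{k-1}$, the vector $b^k$ arises from $b^{k-1}$ by permuting within blocks.

Choose $\rho_0$ with $x=\rho_0u$. Obtain $\rho_k$ by multiplying $\rho_{k-1}$ on the right by a permutation within blocks, chosen so that $a^k=\rho_k^{-1}a$ is nonincreasing on each block. Then $\rho_ku^{k-1}=\rho_{k-1}u^{k-1}$. By (4), the vector $z=\rho_Ku^K$ satisfies $R(z)\le R(x)$.

Fix $\theta$, and let $N(c,j)=\#\{i\le j:c_i>\theta\}$. We claim that $N(a^k,j)\ge N(b^k,j)$ for all $j$ and $k$. This holds for $k=0$ because $b$ is nondecreasing. If $j$ lies in the block $(p,q]$, then by induction

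$$\begin{aligned}N(a^k,j)&=\min\{N(a^{k-1},p)+j-p,\ N(a^{k-1},q)\}\\&\ge\min\{N(b^{k-1},p)+j-p,\ N(b^{k-1},q)\}\ \ge\ N(b^k,j).\end{aligned}$$

Integrating over $\theta\in[-1,1]$ shows that the prefix sums of $a^K$ dominate those of $b^K$. Their totals agree and $u^K$ is nonincreasing, so summation by parts gives

$$\langle a,z\rangle=\langle a^K,u^K\rangle\ge\langle b^K,u^K\rangle=\langle b,v\rangle.\qquad∎$$

Let $n=2m+1$. By continuity, we may assume that $x$ lies in the open cube. A subgradient $a$ of $R$ at $\pi x$ then lies in $[-1,1]^n$.

Let $J$ reverse the coordinates, so that it fixes the middle one. Apply Lemmas B.1 and B.2 to the other $2m$ coordinates of $u$. This produces, by pair averagings, a vector $v$ with $\|v-Ju\|_1\le\kappa_n$.

Take $b$ and $z$ from Lemma B.3. Both $b$ and $Ju$ are nondecreasing, so the rearrangement inequality gives

$$\langle a,z\rangle\ge\langle b,v\rangle\ge\langle b,Ju\rangle-\kappa_n\ge\langle a,\pi x\rangle-\kappa_n.$$

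Hence $R(x)\ge R(z)\ge R(\pi x)+\langle a,z-\pi x\rangle\ge R(\pi x)-\kappa_n$.

### B.3 An Extremal Regularizer

For integers $\alpha,\beta\ge1$, define

$$h(0,\beta)=1,\qquad h(\alpha,0)=-1,\qquad h(\alpha,\beta)=\tfrac12\big[h(\alpha-1,\beta)+h(\alpha,\beta-1)\big].$$

Thus $(1+h(\alpha,\beta))/2$ is the probability that a fair coin shows $\alpha$ heads before it shows $\beta$ tails. In particular, $h$ is nonincreasing in $\alpha$ and nondecreasing in $\beta$.

Let $A=[m]$ and $A'=\{m+1,\dots,2m\}$. Given an ordering $x_{i_1}\ge\dots\ge x_{i_n}$, put

$$R_*(x)=\sum_{j=1}^nh(\alpha_j,\beta_j)\,x_{i_j},\qquad \alpha_j=\#\{l\le j:i_l\notin A\},\quad\beta_j=\#\{l\ge j:i_l\in A\}.$$

The coefficients lie in $[-1,1]$ and are nonincreasing in $j$.

*Continuity.* Exchanging two adjacent indices in the ordering changes the coefficient sequence only if exactly one of them belongs to $A$. In that case, their two coefficients change between $(h(\alpha,\beta),h(\alpha,\beta))$ and $(h(\alpha-1,\beta),h(\alpha,\beta-1))$, and no others change. The two pairs have the same sum. Hence $R_*$ is well defined at ties, continuous, and $1$-Lipschitz in $\ell_1$.

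*Convexity.* When a generic line crosses from $x_i<x_j$ to $x_i>x_j$, the quantity $\partial_iR_*-\partial_jR_*$ changes from nonpositive to nonnegative. The sum $\partial_iR_*+\partial_jR_*$ and all other partial derivatives stay the same. So $R_*$ is convex on generic lines, and hence on all lines by continuity.

*Full reducibility.* On each region with a fixed ordering, the coefficients satisfy $(x_i-x_j)(\partial_iR_*-\partial_jR_*)\ge0$. Thus $R_*$ does not increase along the segment from a point to any of its pair averages. Consider the point of least norm in

$$\{z\in x+\Delta_{\mathcal Q}^\perp:R_*(z)\le R_*(x)\}.$$

It must be fixed by every pair averaging within a color, so it equals $E_{\mathcal Q}x$.

*Asymmetry.* We have $R_*(\mathbf 1_A)=m$ and $R_*(\mathbf 1_{A'})=\sum_{\alpha=1}^mh(\alpha,m)$. The probability of exactly $l$ heads before the $m$-th tail is $p_l=\binom{m+l-1}{l}2^{-m-l}$, and

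$$(m-l)p_l=2(l+1)p_{l+1}-2lp_l.$$

Therefore

$$R_*(\mathbf 1_A)-R_*(\mathbf 1_{A'})=2\sum_{\alpha=1}^m\sum_{l<\alpha}p_l=2\sum_{l<m}(m-l)p_l=4mp_m=\kappa_n.$$

This completes the proof of Theorem 3.3. ∎

## C Proof of the Upper Bound for Smooth Regularizers

Suppose first that $R$ is fully reducible and has a $1$-Lipschitz gradient. Since $\nabla R(E_{\mathcal Q}x)$ is orthogonal to $x-E_{\mathcal Q}x$,

$$0\le R(x)-R(E_{\mathcal Q}x)\le\tfrac12\|x-E_{\mathcal Q}x\|^2.$$

Let $u\in[0,1]^n$ be nonincreasing. By Lemma B.1, for every permutation $\rho$ and every $t\le n$,

$$0\le R(\rho u)-R(\rho B_tu)\le\tfrac12\sqrt t.\tag{5}$$

Lemma B.2 now gives $R(\rho u)\ge R(\rho'B_nu)\ge R(\rho'u)-\frac12\sqrt n$ for all $\rho,\rho'$. Applying this to $y\mapsto d^{-2}R(c\mathbf 1+dy)$ for arbitrary $c$ and $d>0$ yields

$$|R(\pi x)-R(x)|\le\tfrac12\sqrt n\,\operatorname{osc}(x)^2\qquad\text{for all }x\in\mathbb R^n.\tag{6}$$

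This proves the upper bound of Theorem 3.5 when $r=2$, and also when $n<r$.

Now let $n\ge r\ge3$, and assume also that $\|D^rR\|\le1$. Put $t=\lceil n^{2/r}\rceil\le n$ and $v=B_tu$. For each $j<n$, choose an interval $W_j\subseteq[n]$ of $r$ indices containing $j$ and $j+1$. Let $d_j$ be the oscillation of $v$ on $W_j$.

Lemma B.1 gives $d_j\le r/\sqrt t$. Each gap between consecutive entries of $v$ belongs to at most $2r$ of the intervals, so $\sum_jd_j\le2r$. Consequently,

$$\sum_jd_j^{\,r}\le2r^r\,t^{-(r-1)/2}.\tag{7}$$

Fix $j$ and a permutation $\rho$. Let $\bar v$ be obtained from $v$ by setting all entries in $W_j$ equal to $v_j$. The function

$$f(y)=R(\rho(\bar v+y)),\qquad y\in\mathbb R^{W_j},$$

satisfies (2). Let $P$ be its Taylor polynomial of degree $r-1$ at $0$. On the hyperplane $y_i=y_l$, the polynomial $(\partial_i-\partial_l)P$ is a Taylor polynomial of the zero function. Hence $P$ also satisfies (2), and it is symmetric by Proposition 2.2.

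Let $\gamma_j$ exchange $j$ and $j+1$. Taylor's theorem gives

$$|R(\rho\gamma_jv)-R(\rho v)|\le\frac2{r!}\|v-\bar v\|^r\le\frac{2r^{r/2}}{r!}\,d_j^{\,r}.\tag{8}$$

By Proposition 2.1, every permutation is a product in which each $\gamma_j$ occurs at most $n$ times. Sum (8) along such a product for $\rho^{-1}\rho'$, and apply (5) and (7). We obtain

$$|R(\rho'u)-R(\rho u)|\le\tfrac12\sqrt t+O_r\big(nt^{-(r-1)/2}\big)=O_r(n^{1/r}).\qquad∎$$

## D Proof of the Lower Bound for Smooth Regularizers

Fix $r\ge2$. In this appendix, $C$ denotes constants that depend only on $r$. Keep the sets $A$ and $A'$ from Appendix B.3, and choose $k=2^L$ with $k\le n^{1/r}<2k$.

**Proposition D.1.** *There is a smooth $G:\mathbb R^n\to\mathbb R$ satisfying (2) with the following properties.*

1. *$\|D^sG\|\le C$ everywhere, for $2\le s\le r$.*
2. *$G(x)=k^{1-r}\sum_{i\in A}x_i$ for $x\in\{0,1\}^n$.*
3. *$G(x)=0$ if at least $k$ coordinates of $x$ equal $1/2$.*

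Given this proposition, take $C$ from its first part and set

$$R(x)=\tfrac14\|x\|^2+\tfrac1{4C}G(x).\tag{9}$$

The Hessian of $R$ lies between $\frac14I$ and $\frac34I$, and its derivatives of orders $3,\dots,r$ have norm at most $\frac14$. Since $R$ is convex and satisfies (2), it is fully reducible. Moreover,

$$R(\mathbf 1_A)-R(\mathbf 1_{A'})=\frac{\lfloor n/2\rfloor\,k^{1-r}}{4C}\ge\frac{n^{1/r}}{12C}.$$

This is the lower bound of Theorem 3.5. It remains to construct $G$.

### D.1 A Tree of Thresholds

Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\delta_\ell=\frac1{16(\ell+1)^2},\qquad\theta_0=\frac34,\qquad\theta_{\ell+1}=\theta_\ell-2\delta_\ell.$$

Since $2\sum_\ell\delta_\ell<1/4$, we have $\theta_\ell-\delta_\ell>1/2$ for every $\ell$.

We use a binary tree of closed intervals, with leaves at level $0$ and root $O$ at level $L$. The *core* $I^\circ$ of an interval $I$ at level $\ell$ is the closed interval left after removing a margin of length $2^\ell\delta_\ell$ from each end. Leaves have length $1$. For $\ell\ge1$, the children $I',I''$ are the two halves of $I^\circ$. Thus

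$$|I|=2^\ell\Big(1+2\sum_{j=1}^\ell\delta_j\Big)\le2^{\ell+1},$$

and we can place $O$ inside $[2k,4k]$.

Rescaling $\eta$ on the margins and on the core gives two smooth functions with values in $[0,1]$:

- A bump $\varphi_I$ that equals $1$ on $I^\circ$ and $0$ outside $I$, with $|\varphi_I^{(s)}|\le C(2^\ell\delta_\ell)^{-s}$ for $s\le r$.
- A step $\chi_I$ that equals $0$ to the left of $I^\circ$ and $1$ to its right, with $|\chi_I^{(s)}|\le C2^{-s\ell}$ for $s\le r$.

Define the *density*, *count*, and *capacity* of $I$ by

$$\mu_I(x)=2^{-\ell}\sum_{i=1}^n\varphi_I(x_i),\qquad\tau_I(x)=\sum_{i\in A}\chi_I(x_i),\qquad c_I=(\theta_\ell-\mu_I)\,\eta\!\left(\frac{\theta_\ell-\mu_I}{\delta_\ell}\right).$$

Then $0\le c_I\le\max(\theta_\ell-\mu_I,0)$ and $c_I\ge\theta_\ell-\delta_\ell-\mu_I$.

For $\ell\ge1$, put $\bar c_I=(c_{I'}+c_{I''})/2$. Since $\varphi_{I'}+\varphi_{I''}\le\varphi_I$, we have $\mu_{I'}+\mu_{I''}\le2\mu_I$. Wherever $c_I>0$, it follows that

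$$\bar c_I\ge\theta_{\ell-1}-\delta_{\ell-1}-\mu_I\ge c_I+\delta_{\ell-1}.\tag{10}$$

Let $\iota_\delta(y)=\eta(2y/\delta-1)/y$, with $\iota_\delta(0)=0$. This function is smooth and equals $1/y$ for $y\ge\delta$. Set $q_I=c_I\,\iota_{\delta_{\ell-1}}(\bar c_I)$. The function $q_I$ is smooth and symmetric, and (10) gives

$$0\le q_I\le1,\qquad q_I\bar c_I=c_I.\tag{11}$$

Finally, define

$$K_I=c_I\tau_I\quad\text{at leaves},\qquad K_I=q_I(K_{I'}+K_{I''})\quad\text{otherwise}.$$

**Lemma D.2.** *Every $K_I$ satisfies (2).*

*Proof.* Let $I$ be a leaf. If some coordinate of $x$ lies in $I^\circ$, then $\mu_I(x)\ge1>\theta_0$, so $K_I$ vanishes near $x$. Otherwise, $\tau_I$ is constant near $x$, so $K_I$ is locally a constant multiple of the symmetric function $c_I$. In both cases, (2) holds at $x$. Sums and products preserve (2), so the claim follows by induction on the level. ∎

### D.2 Derivative Estimates

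We compare $K_I$ with a single count at scale $2^\ell$. Put $V_I=K_I-2^\ell c_I\tau_I$. Then $V_I=0$ at leaves, and (11) gives

$$V_I=q_I(V_{I'}+V_{I''})+Z_I,\qquad Z_I=2^{\ell-1}q_I\sum_{J\in\{I',I''\}}c_J(\tau_J-\tau_I).\tag{12}$$

At level $\ell$, write $a\lesssim b$ to mean $a\le C(\ell+1)^Cb$.

**Lemma D.3.** *Everywhere on $\mathbb R^n$,*

$$|V_I|\lesssim4^\ell,\qquad\|DV_I\|\lesssim2^{\ell/2},\qquad\|D^sV_I\|\le C\quad(2\le s\le r).$$

*Proof.* Fix $I$ at level $\ell\ge1$. Call $f$ *tame* if, on the open set $\{\mu_I<1\}$,

$$|f|\lesssim1,\qquad\|Df\|\lesssim2^{-3\ell/2},\qquad\|D^sf\|\lesssim2^{-3\ell}\quad(2\le s\le r).\tag{13}$$

Sums and products of boundedly many tame functions are tame. So is $g\circ f$, if $f$ is tame and the derivatives of $g$ of orders $0,\dots,r$ are $\lesssim1$ on the relevant range. Indeed, in the product and chain rules, every term of order at least two contains either a derivative of order at least two or two first derivatives.

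Consider $f(x)=2^{-\ell}\sum_if_i(x_i)$, where

$$|f_i|\lesssim\varphi_I,\qquad|f_i'|^2\lesssim4^{-\ell}\varphi_I,\qquad|f_i^{(s)}|\lesssim2^{-s\ell}\quad(2\le s\le r).$$

Such an $f$ is tame. The first two bounds in (13) follow from $\sum_i\varphi_I(x_i)<2^\ell$. The last holds because the norm of a diagonal form of order at least two is its largest absolute entry.

This applies to $\mu_I$, by the standard inequality $|\varphi'|^2\le2\|\varphi''\|_\infty\varphi$ for nonnegative functions on $\mathbb R$. It also applies to $\mu_J$ and $2^{-\ell}(\tau_J-\tau_I)$ for each child $J$, because their summands are supported in $I^\circ$, where $\varphi_I=1$.

It follows that $c_I$, $c_J$, $q_I$, and $4^{-\ell}Z_I$ are tame. The last two vanish on $\{\mu_I>\theta_\ell\}$, so they satisfy (13) on all of $\mathbb R^n$.

Next, every partial derivative of $V_J$ that involves $x_i$ vanishes unless $x_i$ lies in the interior of $J$. At each point, the forms $D^sV_{I'}$ and $D^sV_{I''}$ therefore involve disjoint sets of coordinates. Let $v_s(\ell)$ be the supremum of $\|D^sV_I(x)\|$ over all $x$ and all $I$ at level $\ell$. By the Cauchy–Schwarz inequality,

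$$\|D^s(V_{I'}+V_{I''})\|\le\begin{cases}2\,v_0(\ell-1),&s=0,\\ \sqrt2\,v_1(\ell-1),&s=1,\\ v_s(\ell-1),&s\ge2.\end{cases}$$

Apply the product rule to (12), using $0\le q_I\le1$ for the term in which $q_I$ is not differentiated. With $P_\ell=C(\ell+1)^C$, we obtain

$$\begin{aligned}
v_0(\ell)&\le2v_0(\ell-1)+P_\ell4^\ell,\\
v_1(\ell)&\le\sqrt2\,v_1(\ell-1)+P_\ell2^{-3\ell/2}\big(v_0(\ell-1)+4^\ell\big),\\
v_s(\ell)&\le v_s(\ell-1)+P_\ell2^{-3\ell}\big(v_0(\ell-1)+4^\ell\big)+P_\ell2^{-3\ell/2}\sum_{j=1}^{s-1}v_j(\ell-1)\qquad(s\ge2).
\end{aligned}$$

All these quantities vanish at level $0$. The first recursion gives $v_0(\ell)\lesssim4^\ell$, and the second then gives $v_1(\ell)\lesssim2^{\ell/2}$. By induction on $s$, the added terms in the third recursion are $\lesssim2^{-\ell}$. They are summable over $\ell$, so $v_s(\ell)\le C$. ∎

### D.3 Completing the Construction

*Proof of Proposition D.1.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[2,4]$ and $0$ outside $[1,5]$. Put

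$$\nu(x)=\frac1k\sum_i\varphi(x_i/k),\qquad\psi=1-\eta(4\nu).$$

Then $\nu\ge\mu_O$. Wherever $\psi\ne0$, we have $\nu<1/4$ and hence $c_O\ge1/4$. Define

$$H=\psi\,\iota_{1/4}(c_O)\,K_O=k\psi\tau_O+\psi\,\iota_{1/4}(c_O)\,V_O.\tag{14}$$

By Lemma D.2, $H$ satisfies (2). It vanishes where $\nu\ge1/4$, so it suffices to estimate its derivatives on $\{\nu<1\}$.

On that set, fewer than $k$ coordinates lie in $O$. The estimates for diagonal forms used above now hold without any factor of $L$:

$$\|D\nu\|,\ \|D\psi\|\le Ck^{-3/2},\qquad\|D^s\nu\|,\ \|D^s\psi\|\le Ck^{-s-1},$$

$$|\tau_O|\le n\le(2k)^r,\qquad\|D\tau_O\|\le Ck^{-1/2},\qquad\|D^s\tau_O\|\le Ck^{-s},$$

for $2\le s\le r$. By the product rule, the first summand in (14) satisfies

$$\|D^s(k\psi\tau_O)\|\le Ck\,(k^{r-s-1}+k^{-s})\le Ck^{r-s}.$$

The factor $\psi\,\iota_{1/4}(c_O)$ lies in $[0,4]$ and satisfies (13) with $\ell=L$. By Lemma D.3, the $s$-th derivative of the second summand has norm at most $C+C(L+1)^C2^{-L}$, which is bounded independently of $L$. Thus $\|D^sH\|\le Ck^{r-s}$ for $2\le s\le r$.

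Set $G(x)=k^{-r}H(6kx)$. It satisfies (2) and the first property.

If $x\in\{0,1\}^n$, then at the point $6kx$ we have $\psi=1$, and every count $\tau_I$ equals $\sum_{i\in A}x_i$. By (12), every $V_I$ vanishes there. Equation (14) then gives the second property.

If at least $k$ coordinates of $x$ equal $1/2$, then $\nu(6kx)\ge1$, which gives the third. ∎

## E Proofs for Section 4

*Proof of Corollary 4.1.* Add the strong convexity inequalities at the two minimizers. The loss cancels, leaving

$$\lambda\|w-\bar w\|^2\le(R-\bar R)(\bar w)-(R-\bar R)(w)\le2\operatorname{asym}(R).\qquad∎$$

*Proof of Theorem 4.2.* Define

$$M(z)=\min_w\Big\{R(w)+\tfrac12\|w-z\|^2\Big\},\qquad\Phi(z)=\tfrac12\|z\|^2-M(z).$$

Both functions are convex with $1$-Lipschitz gradients, and $\nabla\Phi=\operatorname{prox}_R$ (Moreau, 1965). By Proposition 3.2(c), both satisfy (2), so both are fully reducible.

Let $f$ be differentiable and fully reducible, and let $E$ average coordinates $i$ and $j$. Then

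$$f(z)\ge f(Ez)\ge f(z)+\langle\nabla f(z),Ez-z\rangle,$$

so $(z_i-z_j)(\partial_if-\partial_jf)\ge0$. Applying this to $\Phi$ and $M$, and using (2) at ties, gives

$$0\le\partial_i\Phi(z)-\partial_j\Phi(z)\le z_i-z_j\quad\text{whenever }z_i\ge z_j.$$

The same inequalities hold for $\Phi\circ\pi$.

Put $\Psi=\Phi-\Phi\circ\pi$ and

$$g=\nabla\Psi(z)=\operatorname{prox}_R(z)-\pi^{-1}\operatorname{prox}_R(\pi z).$$

The preceding inequalities show that $\operatorname{osc}(g)\le\operatorname{osc}(z)$. Convexity of $\Phi$ and smoothness of $\Phi\circ\pi$ give $\Psi(z+g)\ge\Psi(z)+\frac12\|g\|^2$. Applying (6) to $\Phi$ at $z$ and at $z+g$, we obtain

$$\|g\|^2\le\sqrt n\,\big(\operatorname{osc}(z+g)^2+\operatorname{osc}(z)^2\big)\le5\sqrt n\,\operatorname{osc}(z)^2.$$

For sharpness, let $\Phi$ now be the function (9) with $r=2$. Put $R=\Phi^*-\frac12\|\cdot\|^2$, where $\Phi^*$ is the convex conjugate. The Hessian of $\Phi^*$ lies between $\frac43I$ and $4I$. Hence $R$ is smooth and convex, and $\operatorname{prox}_R=\nabla\Phi$.

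On each $\Delta_{\mathcal Q}$, the map $\nabla\Phi$ is the gradient of the strongly convex restriction of $\Phi$, so it maps $\Delta_{\mathcal Q}$ onto itself. Its inverse $\nabla\Phi^*$ therefore preserves $\Delta_{\mathcal Q}$, and $R$ is fully reducible.

Let $\pi$ exchange $A$ and $A'$, and put $\Psi=\Phi-\Phi\circ\pi$. Then $\Psi(\mathbf 1_A)\ge\sqrt n/(12C)$. Changing $k\le\sqrt n$ coordinates of $\mathbf 1_A$ to $1/2$ moves the point by at most $n^{1/4}/2$. By Proposition D.1, $\Psi$ vanishes at the new point. The mean value theorem gives a point $z\in[0,1]^n$ with

$$\|\operatorname{prox}_R(\pi z)-\pi\operatorname{prox}_R(z)\|=\|\nabla\Psi(z)\|\ge\frac{n^{1/4}}{6C}.\qquad∎$$
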